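# Exact Input-Output Bounds for Wall-Bounded Shear Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that input-output analysis of shear flows by dissipation inequalities can be made exact, and that it does not require streamwise constant perturbations. We consider three-dimensional Leray–Hopf perturbations, of any amplitude, of a smooth parallel flow in a periodic channel or pipe. We construct finite semidefinite programs that bound the energy growth and the $L^2$ gain from body forces, and prove that the infima of these bounds are the true nonlinear constants. Componentwise gains are also recovered, provided each is finite and at least the gain of Stokes flow. The storage functionals are rational in the kinetic energy and finitely many modal amplitudes. Polynomials in the same variables certify neither property beyond the energy stability limit. For streamwise constant perturbations of non-constant flows without rotation, we find the sharp Reynolds number scalings and the sharp order of the response to persistent forcing. In that setting, we also show that the nonlinear gain of a channel with short spanwise period can exceed the linearized gain by an arbitrarily large factor.

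## 1. Introduction

### 1.1 Literature Review

The response of a laminar shear flow to initial perturbations and body forces is central to the study of transition. For the linearized Navier–Stokes equations, this response is measured by operator norms whose growth with the Reynolds number $Re$ has been studied in detail (Trefethen et al. 1993; Jovanović & Bamieh 2005). Much less is known for the nonlinear equations.

Ahmadi, Valmorbida, Gayme & Papachristodoulou (2018) approached the nonlinear problem through the dissipation inequalities of Willems (1972). Their main theorem deduces bounded energy growth, finite worst-case amplification and stability to persistent disturbances from the existence of a storage functional. They use the weighted kinetic energy of Joseph & Hung (1971) and reduce the hypotheses to matrix inequalities. These conditions are only sufficient, and the reduction requires streamwise constant perturbations.

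Later input-output studies give local certificates for finite-dimensional models (Liu & Gayme 2020; Kalur, Seiler & Hemati 2021), or compute locally optimal forcings, which bound the amplification from below (Rigas, Sipp & Colonius 2021). For unforced flows, Goulart & Chernyshenko (2012) introduced Lyapunov functionals that are polynomial in finitely many modes and the remaining energy. Such functionals have verified global stability of planar flows beyond the energy limit (Fuentes, Goluskin & Chernyshenko 2022; Iligaray, Aballay & Fuentes 2026; Darrow, Carlson & Goluskin 2026).

Exactness is known for some related problems. For ordinary differential equations, these include time averages (Tobasco, Goluskin & Doering 2018) and decay rates (Jagt & Peet 2026). Rosa & Temam (2020) treat time averages for the Navier–Stokes equations, with an optimal formula in two dimensions and a possibly non-optimal one for three-dimensional Leray–Hopf solutions. Their argument uses a compact set of states, whereas a gain is a ratio that must be controlled for arbitrarily small and arbitrarily large signals.

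### 1.2 Contribution

We prove a converse to the energy growth and amplification statements of Ahmadi et al., with no loss in the constants and for three-dimensional perturbations (Theorem 3.5). Unequal componentwise gains are covered when each is at least the Stokes gain. We then replace their matrix inequalities by semidefinite programs whose values have the true constants as infima (Theorem 4.1). The periods are fixed but arbitrary, and neither regularity nor uniqueness of solutions is assumed.

Two further results show that simpler approaches do not reach these constants. Polynomial functionals of the modes and the energy reduce to the energy method (Proposition 3.8). Linearization can underestimate the gain by any factor (Theorem 5.2). For streamwise constant perturbations without rotation, we also determine the sharp scalings of all three input-output properties (Theorem 5.1).

The proofs use several existing ideas:

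- the available storage of Willems (1972);
- background flows (Hopf 1941; Doering & Constantin 1994), which Darrow et al. (2026) combine with a quadratic form for the linearized equations;
- smoothing the value function of an enlarged system (Teel & Praly 2000; Krylov 2000);
- polynomial approximation near an equilibrium (Peet 2009);
- the tail estimates of Goulart & Chernyshenko (2012).

The new task is to preserve the optimal constant over all amplitudes and all square integrable forces.

### 1.3 Organization

Section 2 describes the model. Section 3 states the exactness theorem, and Section 4 gives its convex formulation. Section 5 treats streamwise constant perturbations, and Section 6 discusses the results. The longer proofs are in the appendices.

## 2. The Flow Perturbation Model

Let $\Omega=(\mathbb R/L_1\mathbb Z)\times\Sigma$. The cross-section $\Sigma$ is a smooth bounded planar domain (a pipe) or $(-1,1)\times(\mathbb R/L_3\mathbb Z)$ (a channel). The base flow $\mathbf U=U(x_2,x_3)e_1$ is smooth up to the walls. With $\nu=1/Re$, perturbations satisfy

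$$\partial_tu=\nu\Delta u-u\cdot\nabla u-\mathbf U\cdot\nabla u-u\cdot\nabla\mathbf U-\nabla p+Fu+d,\qquad \nabla\cdot u=0. \tag{2.1}$$

Here $u=0$ on the walls, and $u,p$ are periodic. We take $F=0$ in a pipe and $Fu=Ro\,(u_2,-u_1,0)$, $Ro\in\mathbb R$, in a channel. Sections 2–4 apply in two settings: the three-dimensional one, and the streamwise constant one, in which all fields are independent of $x_1$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. Let $X$ be the space of solenoidal $H^1$ fields vanishing on the walls, with norm $\|\nabla u\|$. Let $H$ be its closure in $L^2$ and $\mathbb P$ the orthogonal projection onto $H$. The Stokes operator $A=-\mathbb P\Delta$ has domain contained in $H^2$, eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and smooth orthonormal eigenfunctions $w_k$. Let $\Pi_N$ project onto $w_1,\dots,w_N$, and put

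$$a_k=\langle u,w_k\rangle,\qquad \mu=\nu\lambda_1,\qquad \kappa=\sup|\nabla U|,\qquad b(u,v,w)=\int_\Omega(u\cdot\nabla v)\cdot w .$$

The operator $Lu=\mathbb P(\mathbf U\cdot\nabla u+u\cdot\nabla\mathbf U-Fu)$ and its formal adjoint $L^*$ are bounded from $X$ to $H$. Hence $L$ is also bounded from $H$ to $X'$. Define

$$f_k(u)=-\nu\lambda_ka_k-\langle u,L^*w_k\rangle+b(u,w_k,u),\qquad g(u)=-2\nu\|\nabla u\|^2-2b(u,\mathbf U,u).$$

Each $f_k$ is Lipschitz on bounded subsets of $H$, and $|f_k(u)|\le C_k(\|u\|+\|u\|^2)$.

Let $d\in L^2_{\rm loc}([0,\infty);L^2)$. A *solution* is a Leray–Hopf solution: a weakly continuous $u:[0,\infty)\to H$ in $L^2_{\rm loc}([0,\infty);X)$ such that

$$a_k(t)=a_k(0)+\int_0^t\big(f_k(u)+\langle d,w_k\rangle\big)\quad\text{for all }k,t, \tag{2.2}$$

$$\|u(t)\|^2\le\|u(t_0)\|^2+\int_{t_0}^t\big(g(u)+2\langle d,u\rangle\big)\quad\text{for all }t\ge t_0, \tag{2.3}$$

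where (2.3) holds for $t_0=0$ and almost every $t_0>0$. We call these $t_0$ *restart times*.

The Galerkin method gives a solution for every $u(0)\in H$ (see Robinson, Rodrigo & Sadowski 2016, Chapter 4; the terms $Lu$ and $d$ do not affect the argument). Shifting a solution to a restart time gives a solution. So does continuing it from any time $T$ by a solution with initial value $u(T)$.

By the Poincaré inequality on $\Sigma$, we may take $w_1=\varphi_0e_1$, where $\varphi_0$ is the first Dirichlet eigenfunction of $\Sigma$. Then $w_1\cdot\nabla w_1=0$. Also $Lw_1=0$, because $Fw_1$ is a gradient. Thus (2.1) has the exact solutions

$$u=\alpha(t)w_1,\qquad d=(\alpha'+\mu\alpha)w_1 . \tag{2.4}$$

## 3. Exactness of Dissipation Inequalities

### 3.1 Input-Output Properties

For $\eta\in(0,\infty)^3$, write

$$\|d\|_\eta^2=\sum_i\eta_i^2\|d_i\|^2,\qquad s_\eta(u,d)=\|u\|^2-\|d\|_\eta^2,\qquad \eta_{\min}=\min_i\eta_i .$$

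The notation $\eta=\infty$ means that only $d=0$ is considered, with $s_\infty=\|u\|^2$. The following two properties are those of Ahmadi et al.

**Definition 3.1 (Energy growth).** The constant $\gamma_*\in[0,\infty]$ is the infimum of the $\gamma$ such that $\int_0^\infty\|u\|^2\le\gamma^2\|u(0)\|^2$ for all unforced solutions.

**Definition 3.2 (Worst-case disturbance amplification).** We call $\eta\in(0,\infty)^3$ a *gain triple* if $\int_0^\infty\|u\|^2\le\int_0^\infty\|d\|_\eta^2$ for all solutions with $u(0)=0$. The $L^2$ gain $\eta_*\in[0,\infty]$ is the infimum of the $\bar\eta$ such that $(\bar\eta,\bar\eta,\bar\eta)$ is a gain triple.

Taking $\alpha=e^{-\mu t}$ in (2.4), and then slowly varying $\alpha$, we obtain

$$\gamma_*^2\ge\frac1{2\mu},\qquad \eta_1\ge\frac1\mu\ \text{ for every gain triple}. \tag{3.1}$$

The number $1/\mu=Re/\lambda_1$ is the $L^2$ gain of Stokes flow.

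### 3.2 Rational Storage Functionals

Let $\pi_Nu=(a_1,\dots,a_N,\|u\|^2)$. We denote points of $\mathbb R^{N+1}$ by $\xi=(a,E)$, so that $\pi_N(X)=K_N:=\{E\ge|a|^2\}$. For a function $V(\xi)$, write $V(u)=V(\pi_Nu)$, $V_k=\partial V/\partial a_k$ and $V_E=\partial V/\partial E$. Define

$$\mathbf F_N(u,d)=\Big(\big(f_k(u)+\langle d,w_k\rangle\big)_{k\le N},\ g(u)+2\langle d,u\rangle\Big),\qquad \mathcal LV(u,d)=\nabla V(\pi_Nu)\cdot\mathbf F_N(u,d).$$

**Lemma 3.3.** *Let $V(t,\xi)$ be $C^1$ near $[0,\infty)\times K_N$, with $V_E\ge0$ on that set. For every solution and every $T>0$,*

$$V(T,u(T))\le V(0,u(0))+\int_0^T(\partial_tV+\mathcal LV).$$

The proof is in Appendix A.

Let $\mathcal S_{N,m}$ be the finite-dimensional vector space of functions

$$V(\xi)=\ell\cdot\xi+p\Big(\frac{\xi}{1+E}\Big),\qquad V(0)=0,\quad \nabla_aV(0)=0,$$

where $\ell\in\mathbb R^{N+1}$ and $p$ is a polynomial of degree at most $m$. Let $\mathcal S$ be the union of these spaces. On $K_N$, with $r=\sqrt E$, we have $|\xi|/(1+E)\le\min(r,1)$. Hence each $V\in\mathcal S$ satisfies

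$$|V|\le Cr^2,\qquad |V_k|\le C\min(r,1),\qquad |V_E|\le C . \tag{3.2}$$

Put $D(u,d)=\|u\|^2+\|\nabla u\|^2+\|d\|^2$.

**Definition 3.4.** A function $V$ *certifies* $(\gamma,\eta)$ if there is $\varepsilon\ge0$ such that, for all $u\in X$ and $d\in L^2$,

$$V_E\ge\varepsilon,\qquad \varepsilon\|u\|^2\le V\le(\gamma^2-\varepsilon)\|u\|^2,\qquad \mathcal LV+s_\eta\le-\varepsilon D . \tag{3.3}$$

It does so *strictly* if $\varepsilon$ can be taken positive.

By Lemma 3.3, a certificate implies

$$\int_0^Ts_\eta(u,d)\le\gamma^2\|u(0)\|^2\quad\text{for all solutions and all }T . \tag{3.4}$$

This is the sufficiency used by Ahmadi et al. Our main result is the converse.

**Theorem 3.5.** *Consider any flow of Section 2, in either setting, at any $Re>0$.*

*I) If $(\gamma,\infty)$ is certified, then $\gamma\ge\gamma_*$. For every $\gamma>\gamma_*$, some $V\in\mathcal S$ strictly certifies $(\gamma,\infty)$.*

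*II) If $(\gamma,\eta)$ is certified with $\eta$ finite, then $\eta$ is a gain triple. Conversely, let $\eta$ be a gain triple with $\eta_{\min}\ge Re/\lambda_1$, which is automatic when $\eta_1=\eta_2=\eta_3$. For every $\theta>1$ there is $\gamma$ such that some $V\in\mathcal S$ strictly certifies $(\gamma,\theta\eta)$.*

*III) The constants $\gamma_*$ and $\eta_*$ are both finite or both infinite. If they are finite, there are $C,\psi>0$ such that every solution satisfies*

$$\|u(t)\|^2\le C\Big(e^{-\psi t}\|u(0)\|^2+\operatorname*{ess\,sup}_{(0,t)}\|d\|^2\Big).$$

The theorem rests on two propositions, proved in Appendices B and C.

**Proposition 3.6.** *Suppose that (3.4) holds, with $\eta=\infty$ allowed, and that some $c_0\in(0,\gamma^2]$ satisfies*

$$1+c_0^2/\eta_{\min}^2\le2\mu c_0 . \tag{3.5}$$

*Then, for every $\theta>1$, some $V\in\mathcal S$ strictly certifies $(\theta\gamma,\theta\eta)$.*

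**Proposition 3.7.** *Let $\eta$ be a gain triple with $\eta_{\min}\ge1/\mu$. For every $\theta>1$ there is $\gamma$ such that (3.4) holds for $(\gamma,\theta\eta)$.*

*Proof of Theorem 3.5.* The first assertions of I and II follow from (3.4).

If $\gamma_*<\infty$, apply Proposition 3.6 to $(\gamma_*,\infty)$ with $c_0=1/(2\mu)$, as (3.1) permits. This proves I.

For II, Proposition 3.7 gives (3.4) for $(\gamma,\sqrt\theta\,\eta)$, and we may assume $\gamma^2\ge1/\mu$. Apply Proposition 3.6 with $c_0=1/\mu$ and factor $\sqrt\theta$. The statement about equal components follows from (3.1).

For III, if $\eta_*<\infty$, then II and (3.4) give $\gamma_*<\infty$. If $\gamma_*<\infty$, take a strict certificate $V$ from I. By (3.2),

$$\mathcal LV(u,d)-\mathcal LV(u,0)\le C\|u\|\|d\|\le\varepsilon\|u\|^2+C'\|d\|^2 .$$

So $V$ certifies $(\gamma,\eta)$ for large finite $\eta$, and $\eta_*<\infty$. Moreover $\mathcal LV\le-V/\gamma^2+\|d\|_\eta^2$. Lemma 3.3 applied to $e^{t/\gamma^2}V$, together with $V\ge\varepsilon\|u\|^2$, gives the last estimate. ∎

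The denominator in the definition of $\mathcal S$ cannot be dropped.

**Proposition 3.8.** *Let $V$ be a polynomial in $(a,E)$ with $V(0)=0$ and $V\ge0$ on $K_N$. Suppose either that $V$ certifies $(\gamma,\infty)$, or that $\mathcal LV+s_\eta\le0$ for some finite $\eta$. Then $V(u)=c\|u\|^2$ with $c>0$. In particular $g(u)\le-\|u\|^2/c$, so the flow is below its energy stability limit.*

The proof is in Appendix D.

## 4. Matrix Inequality Formulation

We now reduce (3.3) to finitely many variables. Fix $N,m$ and put

$$\Lambda=\lambda_{N+1},\qquad \alpha_k=\|L^*w_k\|,\qquad \beta_k=\sup|\nabla w_k| .$$

For $i=1,2,3$, let $G_i$ be the positive semidefinite square root of the Gram matrix $(\langle w_k\cdot e_i,w_l\cdot e_i\rangle)_{k,l\le N}$.

Let $a\in\mathbb R^N$, $q\ge0$ and $\vartheta\in[-1,1]^N$, with $r^2=|a|^2+q^2>0$. The variable $q$ stands for the norm of the unresolved part of $u$. Put $v=\sum_{k\le N}a_kw_k$, evaluate $V\in\mathcal S_{N,m}$ and its derivatives at $(a,r^2)$, and define

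$$Q=-r^2-\sum_{k\le N}V_k\big[f_k(v)+\vartheta_k(\alpha_k+2\beta_kr)q\big]-V_E\big[g(v)+4\kappa rq-(2\nu\Lambda-\sqrt\Lambda)q^2\big].$$

With $h_i=G_i(\nabla_aV+2V_Ea)$ and $h=(h_1,h_2,h_3)\in\mathbb R^{3N}$, let

$$M_0=\begin{bmatrix}Q/r^2&-h^{\mathsf T}/(2r)\\ -h/(2r)&\operatorname{diag}_i\big((\eta_i^2-V_E/\sqrt\Lambda)\,I_N\big)\end{bmatrix},\qquad M=M_0\oplus\operatorname{diag}\Big(V_E,\ \frac V{r^2},\ \gamma^2-\frac V{r^2}\Big).$$

When $\eta=\infty$, we take $M_0=Q/r^2$.

Substitute $(a,q)=r(\hat a,\hat q)$ and $r=\omega/(1-\omega)$. Appendix E shows that

$$\widehat M=\big(\omega^2+(1-\omega)^2\big)^{m+1}M$$

is polynomial in $(\hat a,\hat q,\omega,\vartheta)$. It is affine in $V$, $\gamma^2$ and $\eta_i^2$.

Consider the compact set defined by

$$|\hat a|^2+\hat q^2=1,\qquad \hat q\ge0,\qquad \omega(1-\omega)\ge0,\qquad \vartheta_k^2\le1,\qquad |y|^2=1 .$$

Write these conditions as polynomial inequalities $p_l\ge0$. Include the redundant condition that the sum of the squares of all variables is at most $N+3$. The constraint of *level* $(N,m,j)$ is

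$$y^{\mathsf T}\widehat My=\sigma_0+\sum_l\sigma_lp_l,\qquad \sigma_0,\sigma_l\text{ sums of squares of degree at most }2j . \tag{4.1}$$

Minimizing $\gamma^2$, or a linear combination of the $\eta_i^2$, subject to (4.1) is a finite semidefinite program.

**Theorem 4.1.** *Consider any flow of Section 2, in either setting. If (4.1) holds, then $V$ certifies $(\gamma,\eta)$. If $V\in\mathcal S$ strictly certifies $(\gamma,\eta)$, then (4.1) holds at some level. Consequently, with infima over all levels and $\inf\emptyset=\infty$,*

$$\gamma_*^2=\inf\{\gamma^2:\ (4.1)\text{ holds with }\eta=\infty\},$$

$$\eta_*^2=\inf\{\bar\eta^2:\ (4.1)\text{ holds with }\eta=(\bar\eta,\bar\eta,\bar\eta)\}.$$

*Moreover, every gain triple with $\eta_{\min}\ge Re/\lambda_1$ is a limit of triples satisfying (4.1).*

The first two assertions are proved in Appendix E. The others then follow from Theorem 3.5. In particular, no storage functional of any form gives a bound on $\gamma_*$ or $\eta_*$ below these infima.

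## 5. Results for Streamwise Constant Perturbations

In this section all fields are independent of $x_1$, $F=0$, and $U$ is not constant. The proofs are in Appendix F.

### 5.1 Plane Couette, Plane Poiseuille and Hagen–Poiseuille Flows

The next theorem applies to these three flows and to every other profile just described. Let $\Gamma(\delta)$ be the supremum of $\limsup_{t\to\infty}\|u(t)\|$ over all solutions with $\|d(t)\|\le\delta$ almost everywhere.

**Theorem 5.1.** *There are $c,C>0$, depending only on $\Omega$ and $U$, such that the following hold for all $Re\ge1$.*

*I) $c\,Re^3\le\gamma_*^2\le C\,Re^3$.*

*II) Every gain triple has $\eta_1\ge Re/\lambda_1$ and $\eta_2,\eta_3\ge c\,Re^2$. The triple $(\sqrt2\,Re/\lambda_1,\,C\,Re^2,\,C\,Re^2)$ is a gain triple.*

*III) For every $\delta>0$,*

$$c\le\frac{\Gamma(\delta)}{Re\,\delta+\min(Re^2\delta,\,1)}\le C .$$

By II, the restriction on $\eta_{\min}$ in Theorems 3.5 and 4.1 is automatic here once $Re$ is large. The exponents in I and II are the expected ones: see Bobba, Bamieh & Doyle (2002) for energy growth in Couette flow, and Jovanović (2004) for the linearized gains. Part III shows that the $Re^2$ amplification saturates at forcing amplitudes of order $Re^{-2}$.

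### 5.2 Comparison with the Linearized Equations

Agreement of the exponents does not mean that linearization captures the gain. Let $\eta_{\rm lin}$ be the $L^2$ gain of the linearized streamwise constant equations.

**Theorem 5.2.** *Consider a channel with $U=U(x_2)$ and spanwise period $L_3=2\pi/k$, where $k\ge1$. There is $c>0$, depending only on $U$, such that*

$$\eta_*\ge c\,\frac{Re^2}{k^3},\qquad \eta_{\rm lin}\le\frac{4Re}{\pi^2}+\kappa\,\frac{Re^2}{k^4}.$$

*In particular, $\eta_*/\eta_{\rm lin}\ge ck/(1+\kappa)$ whenever $Re\ge k^4$.*

The lower bound comes from narrow rolls that distort the mean profile, an effect absent from the linearized equations.

## 6. Discussion

Dissipation inequalities with rational storage functionals determine the nonlinear energy growth and $L^2$ gain of the flows in Section 2. Table 1 compares our results with those of Ahmadi et al.

| | Ahmadi et al. (2018) | This paper |
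|---|---|---|
| Perturbations in the matrix inequalities | streamwise constant | also three-dimensional |
| Bounds on $\gamma_*$ and $\eta_*$ | upper bounds | upper bounds with exact infimum |
| $\gamma^2$ | $Re^3$, $Re^2$, $Re^2$ | $Re^3$ for all three, sharp |
| $(\eta_1^2,\eta_2^2,\eta_3^2)$ | $(Re^3,Re^4,Re^4)$ | $(Re^2,Re^4,Re^4)$, sharp |
| Stability to persistent forcing | certified up to $Re=316$, $1855$, $1614$ | all $Re\ge1$, sharp order of response |

*Table 1. The last three rows concern streamwise constant plane Couette, plane Poiseuille and Hagen–Poiseuille flows, in that order.*

By Theorem 5.1, the $Re^2$ law fitted numerically for the two Poiseuille flows cannot bound the time-integrated energy at large $Re$. The same theorem shows that the three finite Reynolds numbers in the last row are not stability thresholds of the streamwise constant model.

Our results have three limitations. The proof gives no estimate of the level needed for a prescribed accuracy, and we have not solved the programs numerically. We do not determine the Reynolds numbers at which the three-dimensional constants are finite. Finally, exactness is not established for triples with a component below $Re/\lambda_1$, or for forces restricted to some of the three directions.

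## Appendix A. Proof of Lemma 3.3

Take a partition $0=t_0<\dots<t_n=T$ in which $t_0,\dots,t_{n-1}$ are restart times. Put $\xi_j=\pi_Nu(t_j)$ and $I_j=\int_{t_j}^{t_{j+1}}\mathbf F_N(u,d)$.

By (2.2) and (2.3), the point $\xi_j+I_j$ has the same $a$-coordinates as $\xi_{j+1}$ and an $E$-coordinate at least as large. Therefore

$$V(t_{j+1},\xi_{j+1})-V(t_j,\xi_j)\le\partial_tV(t_j,\xi_j)\,\Delta t_j+\nabla V(t_j,\xi_j)\cdot I_j+o(\Delta t_j+|I_j|),$$

uniformly as the mesh tends to zero. The sum of the remainders tends to zero because $\mathbf F_N(u,d)$ is integrable.

On the set of restart times, $\|u\|^2$ is the sum of a continuous function and a nonincreasing one. The restriction of $\pi_Nu$ to this set is thus continuous at all but countably many points. Summing over $j$ and using dominated convergence proves the lemma. ∎

## Appendix B. Proof of Proposition 3.6

Call a smooth function $W(\xi)$ an *$\varepsilon$-storage at amplitude $r$* if, for all $u\in X$ with $\|u\|=r$ and all $d$,

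$$W_E\ge-\varepsilon,\qquad -\varepsilon r^2\le W\le(\gamma^2+\varepsilon)r^2,\qquad \mathcal LW+s_\eta\le\varepsilon D . \tag{B.1}$$

A function of $N$ modes is also regarded as a function of any larger number of modes.

**Step 1: reduction.** We have

$$\mathcal LE\le-2\nu\|\nabla u\|^2+(2\kappa+1)\|u\|^2+\|d\|^2,\qquad |\mathcal LE|\le CD,$$

$$s_{\theta\eta}=\theta s_\eta-(\theta-1)\|u\|^2-\theta(\theta-1)\|d\|_\eta^2 .$$

Hence, for each sufficiently small $\tau>0$, there is $\varepsilon_0>0$ such that for every $W$ the function $V=\theta(W+\tau E)$ satisfies

$$\mathcal LV+s_{\theta\eta}\le\theta\,(\mathcal LW+s_\eta-2\varepsilon_0D). \tag{B.2}$$

Choose $\tau$ so that also $\gamma^2+2\tau<\theta\gamma^2$. If $W\in\mathcal S$ is an $\varepsilon$-storage at all amplitudes with $\varepsilon<\min(\tau,\varepsilon_0)$, then $V\in\mathcal S$ strictly certifies $(\theta\gamma,\theta\eta)$.

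It therefore suffices to construct such $W$ for arbitrarily small $\varepsilon$. Fix $\varepsilon\in(0,1)$.

**Step 2: large amplitudes.** Let $\varphi$ be a finite combination of the $w_k$, and put $W_\infty=c_0(\|u\|^2+2\langle\varphi,u\rangle)$. Since $b$ is antisymmetric in its last two arguments,

$$\mathcal LW_\infty=2c_0\big[-\nu\|\nabla u\|^2+\langle d,u\rangle+b(u,u,\mathbf U-\varphi)+\langle d,\varphi\rangle-\langle u,\nu A\varphi+L^*\varphi\rangle\big].$$

By (3.5),

$$-2c_0\nu\|\nabla u\|^2+2c_0\langle d,u\rangle+s_\eta\le(-2\mu c_0+c_0^2/\eta_{\min}^2+1)\|u\|^2\le0 .$$

The Hölder and Sobolev inequalities give

$$|b(u,u,\mathbf U-\varphi)|\le C\|\mathbf U-\varphi\|_{L^3}\|\nabla u\|^2 .$$

We can make $\|\mathbf U-\varphi\|_{L^3}$ arbitrarily small. Indeed, for a cutoff $\chi\in C_c^\infty(\Sigma)$ the field $\chi\mathbf U$ lies in $X$, and $\Pi_N(\chi\mathbf U)\to\chi\mathbf U$ in $X$.

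The remaining terms are linear in $(u,d)$. Thus, for suitable $\varphi$ and a constant $K>0$,

$$\mathcal LW_\infty+s_\eta\le\tfrac\varepsilon2D+K\quad\text{for all }u,d. \tag{B.3}$$

This estimate uses only (3.5). Since $c_0\le\gamma^2$, the function $W_\infty$ is an $\varepsilon$-storage at all amplitudes $r\ge R_0$, for some $R_0>1$.

**Step 3: small amplitudes.** Consider the linearized equation

$$v'+\nu Av+Lv=\mathbb Ph,\qquad v(0)=v_0 . \tag{B.4}$$

When $\eta=\infty$, set $h=0$ throughout.

Let $u_\delta$ be a solution of (2.1) with initial value $\delta v_0$ and force $\delta h$. By (2.3) and Gronwall's inequality, $u_\delta/\delta$ is bounded in $L^\infty(0,T;H)\cap L^2(0,T;X)$. The quadratic term in each of its modal equations is $O(\delta)$. So $u_\delta/\delta$ converges weakly, as $\delta\to0$, to the unique solution of (B.4). By lower semicontinuity, (B.4) satisfies (3.4).

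We may therefore write $v=\mathcal Cv_0+\mathcal Gh$, with bounded operators into $L^2(0,\infty;H)$ and $\|\mathcal Gh\|^2\le\int_0^\infty\|h\|_\eta^2$.

For $h=0$, test (B.4) with $A^{-1}v$ and use $|\langle Lv,A^{-1}v\rangle|\le C\|v\|\|v\|_{X'}$. This gives $\int_0^1\|v\|^2\le C\|v_0\|_{X'}^2$. Choose $t\in(0,1)$ with $\|v(t)\|^2\le C\|v_0\|_{X'}^2$ and apply (3.4) from that time. It follows that

$$\|\mathcal Cv_0\|\le C\|v_0\|_{X'} . \tag{B.5}$$

Now consider

$$\sup_{h\in L^2(0,\infty;L^2)}\ \int_0^\infty\Big(s_\eta(v,h)-\tfrac\varepsilon2\|h\|^2\Big).$$

The integral equals $\|\mathcal Cv_0\|^2+2\langle\mathcal G^*\mathcal Cv_0,h\rangle-\langle\mathcal Bh,h\rangle$, where $\mathcal B$ is bounded, self-adjoint and at least $\varepsilon/2$. The supremum is therefore

$$\|\mathcal Cv_0\|^2+\|\mathcal B^{-1/2}\mathcal G^*\mathcal Cv_0\|^2 .$$

By (B.5), this equals $\langle Pv_0,v_0\rangle$ for a bounded symmetric operator $P:X'\to X$. By (3.4), $0\le\langle Pv_0,v_0\rangle\le\gamma^2\|v_0\|^2$.

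Start from $v_0=u\in X$, use the constant input $d$ on $[0,t]$, and use the optimal input afterwards. On $[0,t]$ the solution is continuous in $X$ and $C^1$ in $X'$. Comparing with the supremum and letting $t\to0$ gives

$$2\langle-\nu Au-Lu+d,Pu\rangle+s_\eta(u,d)\le\tfrac\varepsilon2\|d\|^2 .$$

The operator $P$ is compact on $X$, and the $\Pi_N$ are orthogonal projections in $X$ converging strongly to the identity. Hence $P_N=\Pi_NP\Pi_N$ tends to $P$ in operator norm on $X$.

Put $W_0=\langle P_Nu,u\rangle$. This is a quadratic form in $a$, with $0\le W_0\le\gamma^2\|u\|^2$, and

$$\mathcal LW_0+s_\eta\le\tfrac\varepsilon2\|d\|^2+C\|P-P_N\|_{X\to X}\,D+2b(u,P_Nu,u).$$

The last term is at most $C_N\|u\|^3$. Choose $N$ large and then $\rho_0\in(0,1)$ small. Then $W_0$ is an $\varepsilon$-storage at all amplitudes $r\le\rho_0$.

**Step 4: intermediate amplitudes.** Given $0<\rho<R$, we construct $W_1$ that is an $\varepsilon$-storage at all $r\in[\rho,R]$.

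Let $\mathbf n=(0,\dots,0,1)\in\mathbb R^{N+1}$. An *$N$-chain* of length $T$ consists of step functions $u(t)\in X$, $d(t)\in L^2$ and $\sigma(t)\ge0$ on $[0,T]$, together with a continuous piecewise affine path $\xi$, such that

$$\rho\le\|u(t)\|\le R,\qquad \xi'=\mathbf F_N(u,d)-\sigma\mathbf n,\qquad \sup_t|\xi(t)-\pi_Nu(t)|<1/N .$$

Set $\delta=\varepsilon\rho^2/2$, and choose $T_0$ with $\varepsilon\rho^2T_0\ge\gamma^2R^2+\delta$.

*Claim.* For all sufficiently large $N$, every $N$-chain of length $T\le T_0$ satisfies

$$\int_0^Ts_\eta(u,d)\le\gamma^2\|u(0)\|^2+\delta . \tag{B.6}$$

Suppose instead that there are violating chains $(u_n,d_n)$ with $N_n\to\infty$ and lengths $T_n$. Then $\int\|d_n\|_\eta^2\le R^2T_0$ and $T_n\ge\delta/R^2$. Passing to a subsequence, assume $T_n\to T>0$ and $\|u_n(0)\|^2\to E_0$. Fix $T'\in(0,T)$ with $R^2(T-T')<\delta$, and work on $[0,T']$.

Each chain satisfies (2.2) for $k\le N_n$, and (2.3) for all $t_0\le t$, up to errors at most $2/N_n$. The approximate energy inequality bounds $u_n$ in $L^2(0,T';X)$. For each $k$, the right-hand sides of (2.2) are bounded in $H^1(0,T')$.

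By the Arzelà–Ascoli theorem and a diagonal argument, each $\langle u_n,w_k\rangle$ converges uniformly to a continuous function along a subsequence. Thus $u_n(t)\rightharpoonup u(t)$ for every $t$, and $u$ is weakly continuous. Since

$$\|(I-\Pi_k)u_n\|^2\le\|\nabla u_n\|^2/\lambda_{k+1},$$

the convergence is strong in $L^2(0,T';H)$. We may also assume that $u_n(t)\to u(t)$ strongly for almost every $t$, that $u_n\rightharpoonup u$ in $L^2(0,T';X)$, and that $d_n\rightharpoonup d$.

The limit satisfies (2.2). By lower semicontinuity, it satisfies (2.3) from every time $t_0$ of strong convergence. It is therefore a solution on $[t_0,T']$ for almost every $t_0$, and it can be continued beyond $T'$.

The approximate energy inequality from time zero gives $\|u(t_0)\|^2\le E_0+C\sqrt{t_0}$. Apply (3.4) on $[t_0,T']$ and let $t_0\to0$ to obtain $\int_0^{T'}s_\eta(u,d)\le\gamma^2E_0$. Strong convergence of $u_n$ and weak convergence of $d_n$ now give

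$$\limsup_n\int_0^{T_n}s_\eta(u_n,d_n)\le\gamma^2E_0+R^2(T-T')<\gamma^2E_0+\delta .$$

This contradiction proves the claim.

Fix such an $N$ with $2\gamma^2/N\le\delta$. Define the payoff of a chain by

$$J=\int_0^T\big(s_\eta-\varepsilon\|u\|^2\big).$$

By (B.6) and the choice of $T_0$, a chain of length $T_0$ has $J\le0$. Every chain splits into an initial piece of length at most $T_0$ followed by pieces of length exactly $T_0$. So every chain has $J\le\gamma^2\|u(0)\|^2+\delta$.

For $\xi\in\mathbb R^{N+1}$, let $S(\xi)$ be the supremum of zero and the payoffs of all chains whose path starts at $\xi$. The function $S$ is bounded. It is lower semicontinuous, because a small translation of the path gives a chain with the same payoff.

Let $W_1$ be the convolution of $S$ with a smooth probability density supported in the ball of radius $1/(2N)$. For $\rho\le\|u\|\le R$,

$$0\le W_1(u)\le\gamma^2(\|u\|^2+2/N)+\delta\le(\gamma^2+\varepsilon)\|u\|^2 .$$

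Fix such a $u\in X$, any $d$ and any $\sigma\ge0$, and put $\mathbf v=\mathbf F_N(u,d)-\sigma\mathbf n$. If $|\xi-\pi_Nu|\le1/(2N)$ and $t|\mathbf v|<1/(2N)$, the segment from $\xi$ to $\xi+t\mathbf v$ is the path of a chain. Concatenating it with any subsequent chain gives

$$S(\xi)\ge t\big(s_\eta(u,d)-\varepsilon\|u\|^2\big)+S(\xi+t\mathbf v).$$

Average over $\xi$ and let $t\to0$. The result is

$$\mathcal LW_1-\sigma\,\partial_EW_1+s_\eta\le\varepsilon\|u\|^2 .$$

Taking $\sigma=0$ gives the dissipation inequality in (B.1). Letting $\sigma\to\infty$ gives $\partial_EW_1\ge0$.

**Step 5: gluing.** The integral $\int dE/E$ diverges at zero and at infinity. We can therefore choose $\rho<\rho_0$, $R>R_0$ and smooth functions $\chi_0,\chi_\infty:\mathbb R\to[0,1]$ such that:

- $\chi_0=1$ for $E\le\rho^2$ and $\chi_0=0$ for $E\ge\rho_0^2$;
- $\chi_\infty=0$ for $E\le R_0^2$ and $\chi_\infty=1$ for $E\ge R^2$;
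- $|E\chi_0'|\le\varepsilon$ and $|E\chi_\infty'|\le\varepsilon$.

Let $\chi_1=1-\chi_0-\chi_\infty$. Take $W_1$ from Step 4 for these $\rho,R$, and put $W=\sum_j\chi_j(E)W_j$.

The conditions (B.1) are preserved by convex combinations. Differentiating the cutoffs adds $\sum_j\chi_j'W_j$ to $W_E$, and adds the same quantity times $\mathcal LE$ to $\mathcal LW$. Wherever $\chi_j'\ne0$, we have $|W_j|\le(\gamma^2+1)E$. Hence

$$\Big|\sum_j\chi_j'W_j\Big|\le4(\gamma^2+1)\varepsilon .$$

Since $|\mathcal LE|\le CD$, the function $W$ is a $C\varepsilon$-storage at all amplitudes, with $C$ depending only on $\gamma,\nu,\kappa$.

**Step 6: rational approximation.** The function $W_\infty$ is linear in $\xi$, and $W-W_\infty$ vanishes for $E\ge R^2$. The map $\Phi(\xi)=\xi/(1+E)$ is a diffeomorphism from $\{E>-1\}$ onto the half-space where the last coordinate is less than one. Thus $W-W_\infty=Y\circ\Phi$, where $Y$ extends by zero to a smooth function on $\mathbb R^{N+1}$. On $K_N$ we have $|\Phi|\le\min(r,1)$, and the derivative of $\Phi$ has norm at most $2$.

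Polynomials are dense in $C^2$ of the closed unit ball. Given $\delta'>0$, choose a polynomial $p$ with the same value and gradient as $Y$ at zero and with $|\nabla^2(p-Y)|\le\delta'$ on that ball. Then $Z=(p-Y)\circ\Phi$ satisfies

$$|Z|\le\delta'r^2,\qquad |\nabla Z|\le2\delta'\min(r,1)\quad\text{on }K_N .$$

Using $|f_k|\le C_k(r+r^2)$ and $|\mathcal LE|\le CD$, we get $|\mathcal LZ|\le C_N\delta'D$.

Since $W=W_0$ near zero, the function $W+Z=W_\infty+p\circ\Phi$ belongs to $\mathcal S$. For small $\delta'$ it is a $(C+1)\varepsilon$-storage at all amplitudes. Step 1 completes the proof. ∎

## Appendix C. Proof of Proposition 3.7

Call $t_0$ *regular* if it is a restart time with $u(t_0)\in X$. Almost every time is regular.

**Step 1: initial values in $X$.** Given $v\in X$, put $z(t)=t\,e^{-(1-t)A}v$ on $[0,1]$. Then

$$\|\nabla z\|\le\|\nabla v\|,\qquad \int_0^1\big(\|z'\|^2+\|Az\|^2\big)\le C\|\nabla v\|^2,\qquad \|z\cdot\nabla z\|\le C\|Az\|\|\nabla z\| .$$

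So $z$ is a solution from $0$ to $v$, with a force whose squared $L^2$ norm is at most $C(\|\nabla v\|^2+\|\nabla v\|^4)$.

Take $v=u(t_0)$ with $t_0$ regular. Concatenate $z$, the restriction of $u$ to $[t_0,T]$, and an unforced solution. For every gain triple $\eta$, Definition 3.2 gives

$$\int_{t_0}^Ts_\eta(u,d)\le C\big(\|\nabla u(t_0)\|^2+\|\nabla u(t_0)\|^4\big). \tag{C.1}$$

**Step 2: an inhomogeneous bound.** Condition (3.5) holds with $c_0=1/\mu$. By (B.2) and (B.3), a functional $V=\theta(W_\infty+\tau E)$ satisfies

$$\mathcal LV+s_{\theta\eta}\le\theta(K-\varepsilon_0D),\qquad V_E>0,\qquad -C\le V\le C(1+\|u\|^2).$$

Consider the regular times in $[0,T]$ at which $\varepsilon_0\|\nabla u\|^2\le K$. If there are none, then $K-\varepsilon_0D\le0$ almost everywhere, and we apply Lemma 3.3 on $[0,T]$.

Otherwise, choose one such time $t_0$ within distance one of their infimum. Then $\int_0^{t_0}(K-\varepsilon_0D)\le K$. Apply Lemma 3.3 on $[0,t_0]$ and (C.1) on $[t_0,T]$. In both cases,

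$$\int_0^Ts_{\theta\eta}\le C_1\big(1+\|u(0)\|^2\big). \tag{C.2}$$

We shall prove (3.4) for $\theta^2\eta$, which suffices because $\theta>1$ is arbitrary. Put

$$B=\int_0^T\|d\|^2,\qquad B_0=\frac{2C_1}{(\theta^4-\theta^2)\eta_{\min}^2}.$$

If $\|u(0)\|\ge1$, the required bound follows from (C.2). If $\|u(0)\|\le1$ and $B\ge B_0$, then (C.2) gives $\int_0^Ts_{\theta^2\eta}\le0$.

**Step 3: the case $\|u(0)\|\le1$, $B\le B_0$.** By continuing the solution without force, we may assume $T\ge1$.

Let $0<\sigma<t_1\le1$ with $16\kappa t_1\le1$, and apply Lemma 3.3 to $E/(t+\sigma)$ on $[0,t_1]$. On this interval,

$$\frac{2\kappa\|u\|^2+2\|d\|\|u\|}{t+\sigma}\le\frac{\|u\|^2}{2(t+\sigma)^2}+4\|d\|^2 .$$

Therefore

$$\int_0^{t_1}\Big(\frac{\|u\|^2}{2(t+\sigma)^2}+\frac{2\nu\|\nabla u\|^2}{t+\sigma}\Big)\le Y:=\frac{\|u(0)\|^2}\sigma+4B .$$

It follows that $\int_0^{t_1}\|u\|^2\le8t_1^2Y$, and that some regular $t_0\in(0,t_1)$ satisfies

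$$\|\nabla u(t_0)\|^2\le\frac{Y}{2\nu\log(1+t_1/\sigma)} .$$

Given $\delta\in(0,1)$, choose $t_1$ and then $\sigma$ so that both bounds are at most $\delta Y$. These choices do not depend on the solution. By (C.1) and $Y^2\le2\|u(0)\|^2/\sigma^2+32B_0B$,

$$\int_0^Ts_\eta\le\delta Y+C(\delta Y+\delta^2Y^2)\le C_\sigma\|u(0)\|^2+C_2\delta B,$$

where $C_2$ is independent of $\delta$. Choose $\delta$ with $C_2\delta\le(\theta^4-1)\eta_{\min}^2$. Then $\int_0^Ts_{\theta^2\eta}\le C_\sigma\|u(0)\|^2$. ∎

## Appendix D. Proof of Proposition 3.8

Restrict $V$ to the span of $w_1,\dots,w_{N+1}$. The restriction is a polynomial of some degree $n$. It is even in $a_{N+1}$ and determines $V$ on $K_N$. Its gradient is $V'=\sum_kV_kw_k+2V_Eu$, and $\mathcal LV(u,0)$ has degree at most $n+1$ on this span.

If $V$ certifies $(\gamma,\infty)$, then $n\le2$ by (3.3). In the other case, taking $d$ to be a small fixed multiple of $V'$ gives

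$$\|V'\|^2\le-C\,\mathcal LV(u,0).$$

Hence $2n-2\le n+1$. Since $V\ge0$, the degree is even, so again $n\le2$.

As $V$ has a minimum equal to zero at the origin, $V=c\|u\|^2+\langle Pu,u\rangle$ for a symmetric operator $P=\Pi_NP\Pi_N$. That such a functional must be a multiple of the energy is a familiar principle (see Fuentes et al. 2022). We include a proof.

Since $\mathcal LV(u,0)\le0$, its cubic part $2b(u,Pu,u)$ vanishes on $X$. Take $u=v+tz$ with $\Pi_Nz=0$. The coefficient of $t^2$ gives

$$\int_\Omega z^{\mathsf T}Sz=0,$$

where $S$ is the symmetric gradient of $Pv$.

Given $e\in\mathbb R^3$, choose $\mathbf k\ne0$ orthogonal to $e$ and $e_1$, and choose $\zeta$ with $\mathbf k\times\zeta=e$. Let $\chi$ be a smooth cutoff supported near an interior point, independent of $x_1$ in the streamwise constant setting. The fields

$$z_j=j^{-1}\nabla\times\big(\chi\sin(j\,\mathbf k\cdot x)\,\zeta\big)=\chi\cos(j\,\mathbf k\cdot x)\,e+O(1/j)$$

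belong to $X$ and tend weakly to zero in $H$. Thus $\Pi_Nz_j\to0$. Taking $z=z_j-\Pi_Nz_j$ and letting $j\to\infty$ gives $\int\chi^2e^{\mathsf T}Se=0$.

Hence $S=0$. Since $\|\nabla Pv\|^2=2\|S\|^2$, we conclude that $P=0$. Finally, $V\ge0$ and $cg(u)\le-\|u\|^2$ force $c>0$. ∎

## Appendix E. Proof of Theorem 4.1

**Polynomial form.** After substituting $(a,q,E)=(r\hat a,r\hat q,r^2)$, each entry of $M$ is a polynomial divided by $r^2(1+r^2)^{m+1}$. For fixed $(\hat a,\hat q,\vartheta)$, the entry is bounded for $r\in(0,\infty)$. This follows from (3.2), which also holds along these rays with constants depending on $\hat a$.

The numerator is therefore divisible by $r^2$, and the quotient has degree at most $2m+2$ in $r$. Since

$$\omega^2+(1-\omega)^2=(1-\omega)^2(1+r^2),$$

the matrix $\widehat M$ is polynomial.

**Tail estimates.** Write $u=v+z$ with $v=\Pi_Nu$, $q=\|z\|$ and $r=\|u\|$. Expanding the quadratic terms gives, for $k\le N$,

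$$|f_k(u)-f_k(v)|\le(\alpha_k+2\beta_kr)q,\qquad \big|g(u)-g(v)+2\nu\|\nabla z\|^2\big|\le4\kappa rq . \tag{E.1}$$

We also have

$$\|\nabla z\|^2\ge\Lambda q^2,\qquad 2|\langle d,z\rangle|\le\sqrt\Lambda\,q^2+\|d\|^2/\sqrt\Lambda . \tag{E.2}$$

The field $\zeta=\sum_{k\le N}(V_k+2V_Ea_k)w_k$ satisfies $\|\zeta_i\|=|h_i|$, and

$$\mathcal LV=\sum_{k\le N}V_kf_k(u)+V_E\big(g(u)+2\langle d,z\rangle\big)+\langle d,\zeta\rangle . \tag{E.3}$$

**Feasibility gives a certificate.** If (4.1) holds, then $M\succeq0$. In particular, $V_E\ge0$ and $0\le V\le\gamma^2r^2$.

For $u\ne0$, use (E.1) to choose $\vartheta$ with $f_k(u)=f_k(v)+\vartheta_k(\alpha_k+2\beta_kr)q$. Choose $y_i\in\mathbb R^N$ of length $\|d_i\|$ with $y_i\cdot h_i=|y_i||h_i|$, and put $y=(r,y_1,y_2,y_3)$. Then (E.1)–(E.3) give

$$\mathcal LV+s_\eta\le-y^{\mathsf T}M_0y\le0 .$$

The case $u=0$ follows by continuity. When $\eta=\infty$, omit $d$ and the $y_i$, here and below.

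**A strict certificate is feasible.** Let $V\in\mathcal S_{N_0,m}$ satisfy (3.3) with $\varepsilon>0$, and let $N\ge N_0$. The last three diagonal entries of $M$ are at least $\varepsilon$.

Given $(a,q,\vartheta)$ and $y=(r,y_1,y_2,y_3)$, take $u=v+qw_{N+1}$, so that $\|\nabla z\|^2=\Lambda q^2$. Choose $d$ with $\|d_i\|=|y_i|$ and $\langle d_i,\zeta_i\rangle=|y_i||h_i|$. By (3.2) and (E.1)–(E.3),

$$y^{\mathsf T}M_0y\ge-(\mathcal LV+s_\eta)(u,d)-C\big(rq+\sqrt\Lambda\,q^2+\|d\|^2/\sqrt\Lambda\big).$$

The constant $C$ is independent of $N$, because $V_k=0$ for $k>N_0$. By (3.3), the first term is at least $\varepsilon(r^2+\Lambda q^2+\|d\|^2)$. For large $N$, the right-hand side is therefore at least

$$\tfrac\varepsilon2\big(r^2+\|d\|^2\big)=\tfrac\varepsilon2|y|^2 .$$

By homogeneity and continuity in $y$, we obtain $M\succeq\frac\varepsilon2I$ for all $r>0$. Hence $\widehat M\succeq2^{-m-2}\varepsilon I$ on the compact set of Section 4, including $\omega=0$ and $\omega=1$.

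We now use Putinar's theorem (1993): if one of the real polynomials $p_l(x)$ has the form $R-|x|^2$, then every polynomial strictly positive on $\{x:p_l(x)\ge0\text{ for all }l\}$ equals $\sigma_0+\sum_l\sigma_lp_l$ for some sums of squares $\sigma_0,\sigma_l$. Applied to $y^{\mathsf T}\widehat My$, it gives (4.1) for some $j$. ∎

## Appendix F. Proofs of Theorems 5.1 and 5.2

Write $u_\perp=(u_2,u_3)$. This field solves the planar Navier–Stokes equations, and $u_1$ solves an advection-diffusion equation. In two space dimensions $u\in L^4_{t,x}$ on bounded time intervals, so both equations satisfy their energy equalities. Therefore

$$\frac{d}{dt}\|u_\perp\|\le-\mu\|u_\perp\|+\|d_\perp\|,\qquad \frac d{dt}\|u_1\|\le-\mu\|u_1\|+\kappa\|u_\perp\|+\|d_1\| . \tag{F.1}$$

When $d_1=0$, the substitution $t'=\nu t$, $u_\perp=\nu v$, $d_\perp=\nu^2f$ removes $Re$:

$$\partial_{t'}v+v\cdot\nabla v+\nabla p=\Delta v+f,\qquad \partial_{t'}u_1+v\cdot\nabla u_1=\Delta u_1-v\cdot\nabla U . \tag{F.2}$$

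Any smooth, compactly supported solenoidal $v$ is a steady solution with $f=-\Delta v+v\cdot\nabla v$. The Lax–Milgram lemma supplies a steady $u_1\in H_0^1$, which satisfies

$$\langle u_1,\Delta\chi+v\cdot\nabla\chi\rangle=\langle v\cdot\nabla U,\chi\rangle\quad\text{for all }\chi\in C_c^\infty(\Sigma). \tag{F.3}$$

Since $U$ is not constant, we can fix such a field $v_0$ with $v_0\cdot\nabla U\not\equiv0$.

**Proof of Theorem 5.1.**

*I)* For $d=0$, (F.1) gives $\|u(t)\|\le(1+\kappa t)e^{-\mu t}\|u(0)\|$. Integration proves the upper bound.

For the lower bound, take the unforced solution of (F.2) with $v(0)=v_0$ and $u_1(0)=0$. It has $u_1\not\equiv0$, since otherwise $v_0\cdot\nabla U=0$. In the original variables,

$$\int_0^\infty\|u\|^2dt\ge Re\int_0^\infty\|u_1\|^2dt',\qquad \|u(0)\|^2=\nu^2\|v_0\|^2 .$$

Thus $\gamma_*^2\ge c\,Re^3$.

*II)* For zero initial data, (F.1) and Young's convolution inequality give

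$$\int_0^\infty\|u\|^2\le\frac2{\mu^2}\int_0^\infty\|d_1\|^2+\Big(\frac1{\mu^2}+\frac{2\kappa^2}{\mu^4}\Big)\int_0^\infty\|d_\perp\|^2 .$$

This provides the stated gain triple. The lower bound on $\eta_1$ is (3.1).

By the limit argument in Step 3 of Appendix B, every gain triple is also one for the linearized equations. Fix $i\in\{2,3\}$. It suffices to find one square integrable force $f=f_ie_i$ that produces $u_1\not\equiv0$ in the linearization of (F.2). Rescaling then gives $\eta_i\ge c\,Re^2$.

Suppose there is none. By causality, time-independent forces also give $u_1=0$. Letting $t'\to\infty$ yields $(A^{-1}\mathbb P(f_ie_i))\cdot\nabla U=0$ for all $f_i$. By duality, the cross-stream field $w=A^{-1}\mathbb P(\chi\nabla U)$ has zero $i$th component for every $\chi\in C_c^\infty(\Sigma)$.

Incompressibility gives $\partial_jw=0$, where $\{i,j\}=\{2,3\}$. Taking the curl of the Stokes equation gives $\partial_j(\nabla\chi\times\nabla U)=0$. For $\chi$ supported in a small disc, this forces $\nabla\chi\times\nabla U=0$. As $\chi$ is arbitrary, $\nabla U=0$, a contradiction.

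*III)* By (F.1),

$$\limsup_{t\to\infty}\|u_\perp\|\le\frac\delta\mu,\qquad \limsup_{t\to\infty}\|u_1\|\le\frac\delta\mu+\frac{\kappa\delta}{\mu^2}.$$

The total streamwise velocity $\Theta=U+u_1$ satisfies

$$\partial_t\Theta+u_\perp\cdot\nabla\Theta=\nu\Delta\Theta-\nu\Delta U+d_1 .$$

Test this equation with $Z=\operatorname{sgn}(\Theta)\,(|\Theta|-\max|U|)_+$, which vanishes on the walls. We get

$$\frac d{dt}\|Z\|\le-\mu\|Z\|+\nu\|\Delta U\|+\delta .$$

Since $|u_1|\le|Z|+2\max|U|$, we also have $\limsup\|u_1\|\le C+\delta/\mu$. These estimates prove the upper bound.

The steady solution $u=\delta w_1/\mu$ shows that $\Gamma(\delta)\ge\delta/\mu$. Next take the steady solution of (F.2) with $v=\varepsilon v_0$, where $0<\varepsilon\le1$. Its force satisfies $\|d\|\le C_0\nu^2\varepsilon$. Equation (F.3) with $\chi=v_0\cdot\nabla U$ gives $\|u_1\|\ge c\varepsilon$. The choice $\varepsilon=\min(1,Re^2\delta/C_0)$ completes the lower bound. ∎

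**Proof of Theorem 5.2.** In the linearized equations, $u$ is the Stokes response to $d$ plus a streamwise field solving the heat equation with source $-U'u_2$. The Stokes response has gain at most $1/\mu=4Re/\pi^2$.

By incompressibility and the wall condition, $u_2$ has zero spanwise mean, and hence so does $U'u_2$. On fields with zero spanwise mean, the Stokes and heat equations each have gain at most $1/(\nu k^2)$. This proves the bound on $\eta_{\rm lin}$.

For the nonlinear gain, choose $\phi\in C_c^\infty(-1,1)$ with $\phi U'\not\equiv0$, and put $\zeta=-(\phi^2U')'$, which is not identically zero. Take the steady solution of (F.2) with

$$v=\big(k\phi(x_2)\sin kx_3,\ \phi'(x_2)\cos kx_3\big).$$

Then $|f|\le Ck^3$, so $\|d\|\le C\nu^2k^3|\Omega|^{1/2}$.

Following the method of oscillating test functions from homogenization theory, use (F.3) with

$$\chi=\zeta+k^{-1}\phi\,\zeta'\sin kx_3 .$$

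The terms of order $k$ in $\Delta\chi$ and $v\cdot\nabla\chi$ are $-k\phi\zeta'\sin kx_3$ and $+k\phi\zeta'\sin kx_3$. They cancel, so $|\Delta\chi+v\cdot\nabla\chi|\le C$ uniformly in $k\ge1$. On the other hand,

$$\langle v\cdot\nabla U,\chi\rangle=\frac{|\Omega|}4\int_{-1}^1\phi^2U'\zeta'=\frac{|\Omega|}4\int_{-1}^1\zeta^2>0 .$$

Hence $\|u_1\|\ge c|\Omega|^{1/2}$.

Apply (C.1) to this steady solution and let $T\to\infty$. For every gain triple $(\bar\eta,\bar\eta,\bar\eta)$, we obtain $\|u\|\le\bar\eta\|d\|$. Therefore $\eta_*\ge c\,Re^2/k^3$. ∎

## References

- Ahmadi, M., Valmorbida, G., Gayme, D. & Papachristodoulou, A. 2018 A framework for input-output analysis of wall-bounded shear flows. arXiv:1802.04974.
- Bobba, K. M., Bamieh, B. & Doyle, J. C. 2002 Highly optimized transitions to turbulence. *Proc. 41st IEEE Conference on Decision and Control*.
- Darrow, D., Carlson, E. & Goluskin, D. 2026 Quartic Lyapunov functions for global fluid stability. arXiv:2606.18232.
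- Doering, C. R. & Constantin, P. 1994 Variational bounds on energy dissipation in incompressible flows: shear flow. *Phys. Rev. E* 49, 4087.
- Fuentes, F., Goluskin, D. & Chernyshenko, S. 2022 Global stability of fluid flows despite transient growth of energy. *Phys. Rev. Lett.* 128, 204502.
- Goulart, P. J. & Chernyshenko, S. 2012 Global stability analysis of fluid flows using sum-of-squares. *Physica D* 241, 692.
- Hopf, E. 1941 Ein allgemeiner Endlichkeitssatz der Hydrodynamik. *Math. Ann.* 117, 764.
- Iligaray, V., Aballay, D. & Fuentes, F. 2026 Improved global stability bounds for two-dimensional plane Poiseuille flow. arXiv:2604.23915.
- Jagt, D. S. & Peet, M. M. 2026 Lyapunov functions can exactly quantify rate performance of nonlinear differential equations. arXiv:2601.01538.
- Joseph, D. D. & Hung, W. 1971 Contributions to the nonlinear theory of stability of viscous flow in pipes and between rotating cylinders. *Arch. Rational Mech. Anal.* 44, 1.
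- Jovanović, M. R. 2004 *Modeling, Analysis, and Control of Spatially Distributed Systems*. PhD thesis, University of California, Santa Barbara.
- Jovanović, M. R. & Bamieh, B. 2005 Componentwise energy amplification in channel flows. *J. Fluid Mech.* 534, 145.
- Kalur, A., Seiler, P. & Hemati, M. S. 2021 Nonlinear stability analysis of transitional flows using quadratic constraints. *Phys. Rev. Fluids* 6; arXiv:2004.05440.
- Krylov, N. V. 2000 On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* 117, 1.
- Liu, C. & Gayme, D. F. 2020 An input-output inspired method for permissible perturbation amplitude of transitional wall-bounded shear flows. arXiv:2006.16484.
- Peet, M. M. 2009 Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. *IEEE Trans. Automat. Control* 54, 979.
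- Putinar, M. 1993 Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 969.
- Rigas, G., Sipp, D. & Colonius, T. 2021 Nonlinear input/output analysis: application to boundary layer transition. *J. Fluid Mech.* 911; arXiv:2001.09440.
- Robinson, J. C., Rodrigo, J. L. & Sadowski, W. 2016 *The Three-Dimensional Navier–Stokes Equations*. Cambridge University Press.
- Rosa, R. M. S. & Temam, R. M. 2020 Optimal minimax bounds for time and ensemble averages for the incompressible Navier–Stokes equations. arXiv:2010.06730.
- Teel, A. R. & Praly, L. 2000 A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.* 5, 313.
- Tobasco, I., Goluskin, D. & Doering, C. R. 2018 Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. *Phys. Lett. A* 382, 382.
- Trefethen, L. N., Trefethen, A. E., Reddy, S. C. & Driscoll, T. A. 1993 Hydrodynamic stability without eigenvalues. *Science* 261, 578.
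- Willems, J. C. 1972 Dissipative dynamical systems. Part I: General theory. *Arch. Rational Mech. Anal.* 45, 321.
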